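\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{assumptionA}{Assumptions A}
\newtheorem*{assumptionB}{Assumptions B}
\newtheorem*{assumptionC}{Assumptions C}

\def\N{{\mathbb N}}\def\Z{{\mathbb Z}}\def\R{{\mathbb R}}
\def\E{{\mathbb E}}\def\P{{\mathbb P}}
\newcommand{\bX}{\bm X}
\newcommand{\vp}{\varphi}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\diff}{{\rm d}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
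\newcommand{\cU}{\mathcal U}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\std}{\stackrel{d}{\rightarrow}}
\newcommand{\stas}{\stackrel{\rm a.s.}{\rightarrow}}
\newcommand{\proofof}[1]{\medskip\noindent\textbf{Proof of #1:}}

\title{Identifying and Estimating Non-Gaussian Linear Time Series from the Characteristic Function of Short Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Estimators that match the characteristic function of $p$ consecutive observations assume that such a block identifies the model. We study this assumption for linear processes driven by iid noise with an unknown non-Gaussian law. The noise needs a moment of some order $\delta\in(0,2]$, and the coefficients must be $\delta$-summable. We prove that the law of a block determines all lines spanned by $p$ consecutive coefficients. It follows that the law of three consecutive observations determines every infinite filter satisfying an explicit rigidity condition, up to shift and scale and among all such linear processes. A finite filter satisfying the condition is determined as the shortest one. The condition holds for almost every ARMA model of any order, and three cannot be replaced by two. The law of the whole process determines the filter without rigidity, and without conditions on the spectral density or regular variation of the tails. Finally, we construct a characteristic function estimator for ARMA models of known orders that needs no model for the noise. It is consistent, and it is asymptotically normal at rate $\sqrt n$ if the noise has a moment of order greater than one. This holds with $p=3$ for almost every parameter, and with an explicit larger $p$ for every minimal parameter, including noncausal and noninvertible ones and those with moving average unit roots.
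\end{abstract}

\section{Introduction}

Consider a stationary time series $(X_t)_{t\in\Z}$ whose likelihood is not available. A standard way of fitting a model is to choose $p\in\N$, form the blocks
\begin{equation}\label{eq:blocks}
\bX_t=(X_t,\dots,X_{t+p-1})^\top,\quad t=1,\dots,n,
\end{equation}
and match their empirical characteristic function (chf) with that of the model. The method goes back to \citet{Feu} and \citet{KY}. \citet*{DSK} extended it to models whose chf has to be simulated, and \citet*{AFP} study the related maximum mean discrepancy estimators.

This theory requires that the law of one block identifies the parameter. \citet{DSK} assume so, suggest increasing $p$ if the assumption fails, and verify it for $p=3$ in their examples from the second order structure. It is also Assumption~A of \citet{AFP}. For some parametric moving averages with stable noise it is checked in \citet{LP}. Second order arguments suggest that $p$ must grow with the model. A Gaussian block contains $p$ autocovariances, so a Gaussian ARMA$(r,s)$ model with unknown variance needs $p\ge r+s+1$.

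The main goal of this paper is to show that this growth is, for almost all ARMA models, peculiar to Gaussian noise. We consider linear processes
\begin{equation}\label{eq:lin}
X_t=m+\sum_{j\in\Z}\psi_jZ_{t-j},\quad t\in\Z,
\end{equation}
with a nonzero real filter $\psi$ and iid noise $(Z_t)$. Throughout, the term \emph{linear process} includes the requirement that for some $\delta\in(0,2]$,
\begin{equation}\label{eq:delta}
\E|Z_1|^\delta<\infty,\qquad \sum_j|\psi_j|^\delta<\infty,\qquad \E Z_1=0\ \text{ if }\delta>1 .
\end{equation}
This allows long memory, infinite variance and discrete noise. We show that, for every non-Gaussian noise law, the law of $(X_1,X_2,X_3)$ determines the filter of almost every ARMA$(r,s)$ model with $r\ge1$, up to shift and scale. The competing model may be any linear process, so neither the orders nor the noise law need to be known. For $r=0$ the filter is determined as the shortest one. The underlying condition on $\psi$ is explicit and also covers ARFIMA filters. For stable noise we exhibit an open set of ARMA$(1,1)$ models that two observations do not determine among linear processes.

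The proof rests on a uniqueness theorem for series $\sum_ja_jZ_j$ with vector coefficients: if the noise is not Gaussian, the law of the series determines the lines $\R a_j$. For finite sums this is a classical result of \citet*[Chapter~10]{KLR}, which allows different laws for the summands and underlies independent component analysis \citep{EK}. Its proof removes the summands one at a time, and this procedure does not terminate for a series. We distinguish two cases instead. If all moments are finite, we use cumulants of high order, as \citet{Mar} did for scalar linear forms. Otherwise we use that a large value of the series is caused by one large summand. This principle is well known under regular variation \citep{DR}. We show that it holds without regular variation along a suitable sequence of levels, chosen in the manner of P\'olya peaks \citep{DS}. The filter is then assembled from its overlapping pieces, as in sequencing by hybridization \citep{Pev}.

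The closest earlier results in time series use the law of the whole process. \citet{Fin} and \citet{Che} proved uniqueness of the filter for non-Gaussian processes whose spectral density is positive almost everywhere, the latter assuming only a finite variance; see also \citet{BD}. \citet{GZ} treat noise in the domain of attraction of a stable law. Our theorem gives uniqueness for all non-Gaussian processes satisfying \eqref{eq:delta}.

We then turn identifiability into an estimator for ARMA models. It exploits a symmetry of the block chf from which the noise law cancels. Existing methods for possibly noncausal or noninvertible models use a specified noise density \citep{LR}, nonzero cumulants of order three or four \citep{GN,VL}, or residuals \citep{Vel}, which require a moving average polynomial without unit roots. The new estimator needs none of these. It is asymptotically normal for every non-Gaussian noise law with a moment of order greater than one, with $p=3$ at almost every parameter and with $p\ge2(r+s)+2$ at every minimal parameter. Both identifiability and the usual rank condition are proved.

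Section~\ref{s2} introduces the notation and the estimator. The identifiability results and the limit theorems are stated in Section~\ref{s3}. In Section~\ref{s4} we discuss the ARFIMA model, blocks of length two, and the need for our conditions. The remaining proofs are collected in the Appendix.

\section{Linear processes and the characteristic function of their blocks}\label{s2}

We write $|\cdot|$ and $\la\cdot,\cdot\ra$ for the Euclidean norm and inner product of vectors and of matrices. A random variable is \emph{non-Gaussian} if it is neither normal nor constant. Two filters are \emph{equivalent} if $\psi'_j=c\psi_{j+k}$ for all $j$, with some $c\ne0$ and $k\in\Z$. A filter can only be identified up to equivalence, because the noise can be shifted in time and rescaled.

\subsection{Blocks and windows}

The \emph{windows} of length $p$ of a filter are the vectors $a_j=(\psi_j,\dots,\psi_{j+p-1})^\top$, $j\in\Z$. With $\bm 1=(1,\dots,1)^\top$, the blocks of \eqref{eq:lin} are
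\begin{equation}\label{eq:blockrep}
\bX_t=m\bm 1+\sum_{j\in\Z}a_jZ_{t-j}.
\end{equation}
More generally, let $I$ be a finite or countable set. A \emph{linear structure} in $\R^I$ is a random vector $U=m+\sum_ja_jZ_j$ with $m\in\R^I$, iid $Z_j$, and countably many $a_j\in\R^I$, not all zero, such that \eqref{eq:delta} holds in every coordinate with a common $\delta$. Its set of lines is
\[
\cL(a)=\{\R a_j: a_j\neq0\}.
\]

For $r+s\ge1$ and $\theta=(\phi_1,\dots,\phi_r,\vt_1,\dots,\vt_s)$ put $\phi(z)=1-\sum_{k=1}^r\phi_kz^k$ and $\vt(z)=1+\sum_{k=1}^s\vt_kz^k$. Let $\cU\subset\R^{r+s}$ be the open set on which $\phi$ has no zero on the unit circle. For $\theta\in\cU$ the ARMA$(r,s)$ filter is given by
\[
\sum_{j\in\Z}\psi_j(\theta)z^j=\frac{\vt(z)}{\phi(z)},\quad |z|=1,
\]
and its windows are denoted by $a_j(\theta)$. The zeros of $\vt$ are unrestricted. We call $\theta$ \emph{minimal} if $\phi$ and $\vt$ have exact degrees $r$ and $s$ and no common zero.

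\subsection{An estimator that does not involve the noise distribution}\label{s22}

Let $(X_t)$ have filter $\psi(\theta_0)$. Denote the chf of a block and its empirical version by
\[
\vp(u)=\E e^{i\la u,\bX_1\ra},\qquad \vp_n(u)=\frac1n\sum_{t=1}^ne^{i\la u,\bX_t\ra},\quad u\in\R^p.
\]
For a matrix $T\in\R^{p\times p}$ define
\begin{equation}\label{eq:Delta}
\Delta(T,\theta)=\prod_{j\in\Z}\vp\big(Ta_j(\theta)\big)-\prod_{j\in\Z}\vp\big(T^\top a_j(\theta)\big).
\end{equation}
Suppose first that $m=0$. By \eqref{eq:blockrep} the first product is the chf of the random matrix
\begin{equation}\label{eq:M}
M_\theta=\sum_{i,j\in\Z}a_i(\theta_0)a_j(\theta)^\top Z_{ij},
\end{equation}
where the $Z_{ij}$ are iid copies of $Z_1$. The second product is the chf of $M_\theta^\top$. Interchanging $i$ and $j$ shows that $M_{\theta_0}\eqd M_{\theta_0}^\top$. Hence $\Delta(\cdot,\theta_0)=0$ for every noise law. This identity is a distributional analogue of the cross-relation of \citet{XLTK} in blind channel identification.

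Let $\Delta_n$ be \eqref{eq:Delta} with $\vp_n$ in place of $\vp$. For a weight function $w$ we define the \emph{transposition estimator} $\hat\theta_n$ as any measurable minimizer over $\Theta\subset\cU$ of
\begin{equation}\label{eq:Qn}
Q_n(\theta)=\int_{\R^{p\times p}}|\Delta_n(T,\theta)|^2w(T)\,\diff T .
\end{equation}
Adding a constant $m$ to the observations multiplies both products in $\Delta_n$ by the same factor $\exp\{im\bm 1^\top T\bm 1\sum_j\psi_j(\theta)\}$. Thus $Q_n$ does not depend on $m$, and we take $m=0$ when studying $\hat\theta_n$.

\begin{remark}
The first product in $\Delta_n$ is the conditional chf of $\sum_j\bX_j^*a_j(\theta)^\top$, where the $\bX_j^*$ are drawn independently from the observed blocks. These resampled blocks take the place of the iid blocks that \citet{DSK} simulate from a fully specified model.
\end{remark}

\section{Identifiability and asymptotic behavior of the estimator}\label{s3}

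We begin with the result on which all others depend.

\begin{theorem}[The law determines the lines]\label{th:lines}
Let $U=m+\sum_ja_jZ_j$ and $U'=m'+\sum_ja'_jZ'_j$ be linear structures in $\R^I$, possibly with different noise laws and different $\delta$. If $U\eqd U'$ and $Z_1$ is non-Gaussian, then $\cL(a)=\cL(a')$.
\end{theorem}

Taking $I=\Z$ and $a_j=(\psi_{t-j})_{t\in\Z}$ gives at once the following statement.

\begin{corollary}[Uniqueness of the filter]\label{co:unique}
If two linear processes have the same law and one of them has non-Gaussian noise, then their filters are equivalent.
\end{corollary}

For blocks, Theorem~\ref{th:lines} gives the windows only up to their order, lengths and multiplicities. The next condition ensures that they can be put together in only one way.

\begin{definition}\label{de:rigid}
Let $p\ge2$, and let $u_j=(\psi_j,\dots,\psi_{j+p-2})^\top$ be the overlap of $a_{j-1}$ and $a_j$. The filter $\psi$ is \emph{$p$-rigid} if $\{j:u_j\ne0\}$ is an interval of integers and there is a $j_0$ with $a_{j_0}\ne0$ such that, whenever $u_i=cu_j\neq0$,
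\[
a_i=ca_j\ \text{ if } j>j_0,\qquad a_{i-1}=ca_{j-1}\ \text{ if } j\le j_0 .
\]
\end{definition}

In particular, a filter is $3$-rigid if its support is an interval on which the ratios $\psi_{j+1}/\psi_j$ are distinct. The more general definition also allows geometric tails.

\begin{theorem}[Identifiability from one block]\label{th:block}
Let $(X_t)$ be a linear process with non-Gaussian noise and a $p$-rigid filter $\psi$. Let $(X_t')$ be any linear process, with filter $\psi'$, such that $(X_1,\dots,X_p)\eqd(X_1',\dots,X_p')$.
\begin{enumerate}[label=(\alph*)]
\item If $\psi$ has infinite support, then $\psi'$ is equivalent to $\psi$.
\item If $\psi$ has finite support, then a filter equivalent to $\psi'$ agrees with $\psi$ on the smallest interval containing that support. In particular, $\psi$ is up to equivalence the unique shortest filter compatible with the law of the block.
\end{enumerate}
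\end{theorem}

\begin{theorem}[Rigidity of ARMA filters]\label{th:arma}
Let $r+s\ge1$.
\begin{enumerate}[label=(\alph*)]
\item There is a Lebesgue null set $\cN\subset\cU$ such that every $\theta\in\cU\setminus\cN$ is minimal and $\psi(\theta)$ is $3$-rigid.
\item If $\theta\in\cU$ is minimal, then $\psi(\theta)$ is $p$-rigid for every $p\ge2(r+s)+2$.
\end{enumerate}
\end{theorem}

From now on $\cN$ is the null set constructed in the proof. It does not depend on the noise law. The conditions needed for the estimator fall into three groups.

\begin{assumptionA}[Parameter space and block length]\mbox{}
\begin{enumerate}[label=$(a.\arabic*)$]
\item $\Theta\subset\cU$ is compact, and $\theta_0\in\Theta$ is minimal.\label{a1}
\item Either $p\ge3$ and $\theta_0\notin\cN$, or $p\ge2(r+s)+2$.\label{a2}
\item $\theta_0$ is an interior point of $\Theta$.\label{a3}
\end{enumerate}
\end{assumptionA}

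\begin{assumptionB}[Noise]\mbox{}
\begin{enumerate}[label=$(b.\arabic*)$]
\item $Z_1$ is non-Gaussian, and $\E|Z_1|^\delta<\infty$ for some $\delta>0$.\label{b1}
\item $\E|Z_1|^\delta<\infty$ for some $\delta>1$.\label{b2}
\end{enumerate}
\end{assumptionB}

\begin{assumptionC}[Weight function]\mbox{}
\begin{enumerate}[label=$(c.\arabic*)$]
\item $w$ is a strictly positive probability density on $\R^{p\times p}$.\label{c1}
\item $\int|T|^2w(T)\,\diff T<\infty$.\label{c2}
\end{enumerate}
\end{assumptionC}

\begin{theorem}[Consistency of $\hat\theta_n$]\label{th:cons}
Under \ref{a1}, \ref{a2}, \ref{b1} and \ref{c1} we have $\hat\theta_n\stas\theta_0$ as $n\to\infty$.
\end{theorem}

\begin{theorem}[Asymptotic normality of $\hat\theta_n$]\label{th:asn}
Let Assumptions A, B and C hold. Write $a_j=a_j(\theta_0)$, let $D(T)$ be the column vector $\nabla_\theta\Delta(T,\theta_0)$, and put
\[
\xi_t(T)=\sum_{j\in\Z}\big(e^{i\la Ta_j,\bX_t\ra}-\vp(Ta_j)\big)\prod_{k\ne j}\vp(Ta_k),
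\]
\[
\Gamma=\Re\int\overline{D(T)}D(T)^\top w(T)\,\diff T,\qquad
K_t=\Re\int\overline{D(T)}\big(\xi_t(T)-\xi_t(T^\top)\big)w(T)\,\diff T .
\]
Then $\Gamma$ is non-singular, the series $\Sigma=\sum_{h\in\Z}\E K_0K_h^\top$ converges absolutely, and
\[
\sqrt n(\hat\theta_n-\theta_0)\std N(0,\Gamma^{-1}\Sigma\Gamma^{-1}),\quad n\to\infty .
\]
\end{theorem}

\begin{remark}
The set $\Theta$ may contain causal and noncausal, invertible and noninvertible parameters together, and zeros of $\vt$ on the unit circle play no special role. No mixing condition is imposed. On the other hand, the limit theorems are pointwise in $\theta_0$ and in the noise law, and we make no claim of efficiency. The asymptotic variance may be large for nearly Gaussian noise, or when $p$ is small compared with the orders.
\end{remark}

\section{Assessing the block length}\label{s4}

\subsection{The ARFIMA model}

Let $0<|d|<1/2$, and let the noise be non-Gaussian with mean zero and finite variance. The ARFIMA$(0,d,0)$ filter satisfies $\psi_j=0$ for $j<0$ and $\psi_{j+1}/\psi_j=(j+d)/(j+1)$ for $j\ge0$. These ratios are distinct, so three observations determine the filter among all linear processes. This covers the Laplace and Student-$t$ driven models simulated by \citet{DSK}.

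For the causal ARFIMA$(r,d,s)$ filter, the determinants $\psi_i\psi_{j+1}-\psi_j\psi_{i+1}$, $-1\le i<j$, are polynomials in $\theta$. We have just seen that none of them vanishes at $\theta=0$. Hence, for each such $d$ and all orders, the same conclusion holds for almost every causal $\theta$.

\subsection{Blocks of length two}

The next result shows that three is the smallest block length that works for almost every ARMA filter and every non-Gaussian noise law. Under stronger assumptions two observations suffice.

\begin{proposition}\label{pr:two}\mbox{}
\begin{enumerate}[label=(\alph*)]
\item Let $(X_t)$ be an ARMA$(1,1)$ process with $0<|\phi_1|<1$, $|\phi_1+\vt_1|>1$ and symmetric $\alpha$-stable noise, $0<\alpha<2$. Then there is a linear process $(X'_t)$ with an inequivalent filter such that $(X_1,X_2)\eqd(X_1',X_2')$.
\item Let $(X_t)$ be a linear process whose noise is non-Gaussian and has moments of all orders. Suppose that $\psi_j=0$ for $j<0$ and that $|\psi_0|,|\psi_1|,\dots$ are nonzero and distinct. Then every linear process with $(X_1,X_2)\eqd(X_1',X_2')$ has a filter equivalent to $\psi$.
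\end{enumerate}
\end{proposition}

\begin{remark}
Our results concern the filter. Suppose that the filter is identified, that the noise law is determined by its moments, and that $\sum_j\psi_j^k\ne0$ for all odd $k\ge3$. Then the cumulants of $X_1$ give all cumulants of $Z_1$ of order at least two, and hence the law of the whole process. For example, an ARFIMA$(0,d,0)$ process with $0<d<1/2$ and Laplace noise is, in law, the only linear process with its distribution of $(X_1,X_2)$.
\end{remark}

\subsection{Exceptional filters}

Some condition on the filter is needed in Theorem~\ref{th:block}. For the seasonal model $X_t=\phi X_{t-k}+Z_t$ with $k\ge p$, a block has iid coordinates and cannot be distinguished from a block of an iid sequence.

The weaker conclusion for finite filters is also unavoidable. Suppose that $Z_1\eqd Z_1'+Z_2'$ with iid $Z_j'$. Then two copies of a finite filter $\psi$, separated by $p-1$ zeros and driven by $(Z_t')$, give the same block law as $\psi$ driven by $(Z_t)$.

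\appendix
\section{Appendix}

The letter $C$ denotes a finite constant that may change between occurrences. We use three classical facts. By Cram\'er's theorem, a sum of two independent variables is non-Gaussian if one of them is. By the theorem of \citet{Mar}, a chf of the form $e^P$ with a polynomial $P$ has $\deg P\le2$. A law with finitely many nonzero cumulants has a chf of this form, so a non-Gaussian law with all moments has infinitely many nonzero cumulants. Finally, Bennett's inequality gives
\begin{equation}\label{eq:bennett}
\P\Big(\Big|\sum_jY_j\Big|>x\Big)\le2\Big(\frac{e\sigma^2}{xy}\Big)^{x/y}
\end{equation}
for independent centered $Y_j$ with $|Y_j|\le y$ and $\sum_j\E Y_j^2\le\sigma^2$.

\subsection{Proofs of the identifiability results}

The first two lemmas replace regular variation. For $0<\delta<A$ put $g(x)=\min(x^\delta,x^A)$, and note that $g(xy)\ge g(x)g(y)$.

\begin{lemma}\label{le:peaks}
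Let $S:(0,\infty)\to[0,2]$ be such that $x^\delta S(x)$ is bounded and $x^AS(x)$ is unbounded. Then there are $x_n\to\infty$ with $x_n^AS(x_n)\to\infty$ and
\begin{equation}\label{eq:peaks}
S(yx_n)\le 2S(x_n)/g(y),\quad y>0 .
\end{equation}
\end{lemma}

\begin{proof}
The number $B_n=\sup_xS(x)g(x/n)$ is positive and finite. Choose $x_n$ with $S(x_n)g(x_n/n)\ge B_n/2$. Then
\[
S(yx_n)g(y)g(x_n/n)\le B_n\le2S(x_n)g(x_n/n),
\]
which is \eqref{eq:peaks}. Moreover, $2x_n^AS(x_n)\ge n^AB_n\ge\sup_{x\le n}x^AS(x)\to\infty$. Since $S$ is bounded, $x_n\to\infty$.
\end{proof}

Let $Z_j$ be iid and symmetric with $\E|Z_1|^\delta<\infty$, $\delta\le2$, and $\P(|Z_1|>x)\le S(x)$. By \eqref{eq:peaks} the measures $\nu_n=\P(Z_1/x_n\in\cdot)/S(x_n)$ satisfy $\nu_n(|z|>y)\le2/g(y)$. After passing to a subsequence, there is therefore a measure $\nu$ on $\R\setminus\{0\}$ with the same bound such that $\int f\diff\nu_n\to\int f\diff\nu$ for all bounded continuous $f$ vanishing near $0$.

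\begin{lemma}\label{le:jump}
In this setting let $V=\sum_jv_jZ_j$, where $v_j\in\R^N$ and $\sum_j|v_j|^\delta<\infty$. Then, for large $n$,
\begin{equation}\label{eq:tail}
\P(|V|>yx_n)\le Cy^{-\delta}S(x_n),\quad y\ge1 .
\end{equation}
For every bounded, uniformly continuous $f$ that vanishes near $0$,
\begin{equation}\label{eq:jump}
\frac{\E f(V/x_n)}{S(x_n)}\to\sum_j\int f(zv_j)\,\nu(\diff z).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:peaks},
\begin{equation}\label{eq:big}
\P(|v_jZ_j|>yx_n)\le2\max(|v_j|^\delta,|v_j|^A)\,S(x_n)/g(y),\quad y>0,
\end{equation}
and the right-hand side is summable in $j$. Put $\eta=\delta/(NA)$. The vectors $v_jZ_j1\{|v_jZ_j|\le\eta x\}$ are centered, and their second moments sum to at most $Cx^{2-\delta}$. Applying \eqref{eq:bennett} to each coordinate at the level $x/N$ gives
\begin{equation}\label{eq:small}
\P\big(|V|>x,\ \sup_j|v_jZ_j|\le\eta x\big)\le Cx^{-A}.
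\end{equation}
Since $x_n^{-A}=o(S(x_n))$, the bounds \eqref{eq:big} and \eqref{eq:small} imply \eqref{eq:tail}.

Let $f(x)=0$ for $|x|\le\eps$, and put $E_j=\{|v_jZ_j|>\eta\eps x_n\}$. By \eqref{eq:big} we have $\sum_j\P(E_j)=O(S(x_n))$, and hence $\sum_{i\ne j}\P(E_i\cap E_j)=O(S(x_n)^2)$. As $S(x_n)\to0$, this and \eqref{eq:small} give
\[
\E f(V/x_n)=\sum_j\E[f(V/x_n)1_{E_j}]+o(S(x_n)).
\]
The vector $V-v_jZ_j$ is independent of $Z_j$, and its $\delta$th moment is bounded uniformly in $j$. By uniform continuity, replacing $V$ by $v_jZ_j$ in the $j$th term causes an error $o(1)\P(E_j)$, uniformly in $j$. Also $f(v_jZ_j/x_n)=0$ outside $E_j$. The left-hand side of \eqref{eq:jump} thus equals $\sum_j\int f(zv_j)\nu_n(\diff z)+o(1)$. Dominated convergence, justified by \eqref{eq:big}, completes the proof.
\end{proof}

\proofof{Theorem~\ref{th:lines}}
Subtracting independent copies of $U$ and $U'$, we may assume that $m=m'=0$ and that both noises are symmetric. By Cram\'er's theorem $Z_1$ remains non-Gaussian. So is some coordinate of $U$, and therefore so is $Z_1'$. If a sum of two independent variables has a finite moment, then both summands do. Hence both noises have a moment of the larger of the two orders $\delta$, and we use this value for both structures.

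\smallskip\noindent\textbf{Case 1: Both noises have all moments.}
The series then converge in every $L^k$, by Rosenthal's inequality. Let $\kappa_k$ and $\kappa_k'$ be the cumulants of $Z_1$ and $Z_1'$. We let $k$ run through the infinitely many even integers with $\kappa_k\neq0$, and put $\rho_k=\kappa_k'/\kappa_k$. All linear forms and polynomials below depend on finitely many coordinates. The joint cumulant of $l_1(U),\dots,l_k(U)$ for linear forms $l_i$ is $\kappa_k\sum_j\prod_il_i(a_j)$. Consequently,
\begin{equation}\label{eq:cum}
\sum_jF(a_j)=\rho_k\sum_jF(a_j')
\end{equation}
for every homogeneous polynomial $F$ of degree $k$.

Let $\ell\in\cL(a)$, and let $l$ be a coordinate that does not vanish on $\ell$. Taking $F=l^k$ shows that $0<\rho_k\le C^k$. We claim that for every $\eps>0$,
\begin{equation}\label{eq:peel}
\sum_{j:\,a_j\in\ell}l(a_j)^k=\rho_k\sum_{j:\,a'_j\in\ell}l(a_j')^k+O(\eps^k).
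\end{equation}
Only finitely many of the vectors $a_j,a_j'$ outside $\ell$ satisfy $|l(\cdot)|>\eps$. For each of them choose a linear form that vanishes at this vector and agrees with $l$ on $\ell$. Let $P$ be the product of these forms, $q$ its degree, and $F=Pl^{k-q}$. Then $F=l^k$ on $\ell$, and $F$ vanishes at the chosen vectors. The other vectors outside $\ell$ contribute $O(\eps^k)$ to each sum in \eqref{eq:cum}, because $P$ is bounded on them and their $l$-values are square summable. This gives \eqref{eq:peel} with error $O((1+C^k)\eps^k)$, which proves the claim since $\eps$ is arbitrary.

The left-hand side of \eqref{eq:peel} is at least $c^k$ for some $c>0$. Taking $\eps<c$ shows that $\ell\in\cL(a')$. The reverse inclusion follows by symmetry.

\smallskip\noindent\textbf{Case 2: Some moment is infinite.}
Put $S(x)=\P(|Z_1|>x)+\P(|Z_1'|>x)$. Lemma~\ref{le:peaks} applies for some $A>\delta$. Along a common subsequence we obtain limit measures $\nu$ and $\nu'$ for the two noises, and $(\nu+\nu')(|z|\ge1)\ge1$. On $\R^I\setminus\{0\}$ define
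\[
\mu=\sum_{j:\,a_j\ne0}\nu\{z:za_j\in\cdot\},\qquad \mu'=\sum_{j:\,a'_j\ne0}\nu'\{z:za_j'\in\cdot\}.
\]
Let $l$ be a coordinate, $h\ge0$ a bounded Lipschitz function on $\R$ vanishing near $0$, and $f$ a bounded Lipschitz function of finitely many coordinates. By \eqref{eq:jump}, $h(l(x))f(x)$ has the same integral under $\mu$ and $\mu'$. Thus the finite measures $(h\circ l)\mu$ and $(h\circ l)\mu'$ coincide. Varying $h$ and $l$ gives $\mu=\mu'$. At least one of these measures is nonzero, so both $\nu$ and $\nu'$ are nonzero. Distinct lines meet only at the origin. Hence a line has positive $\mu$-measure if and only if it belongs to $\cL(a)$, and likewise for $\mu'$ and $\cL(a')$.\qed

\proofof{Theorem~\ref{th:block}}
Let $a_j'$ be the windows of $\psi'$. By \eqref{eq:blockrep} and Theorem~\ref{th:lines}, $\cL(a)=\cL(a')$. The rest of the proof uses only this equality. After shifting and rescaling $\psi'$, we may assume that $a'_{j_0}=a_{j_0}$.

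Suppose that $j>j_0$, $a'_{j-1}=a_{j-1}$ and $u_j\ne0$. Then $a_j'$ begins with $u_j$, and $ca_j'=a_i$ for some $i$ and $c\ne0$. Hence $u_i=cu_j$, and rigidity gives $a_i=ca_j$, that is, $a_j'=a_j$. In the same way, $j\le j_0$, $a_j'=a_j$ and $u_j\ne0$ imply $a'_{j-1}=a_{j-1}$. The interval $\{j:u_j\ne0\}$ contains $j_0$ or $j_0+1$. By induction, $a_j'=a_j$ whenever $a_j\ne0$. This proves (b), and also (a) if the support of $\psi$ is unbounded in both directions.

Suppose that the support is unbounded above and has a least element $k$. Then $\psi_j'=\psi_j$ for $j\ge k-p+1$, and the first $p-1$ of these coefficients are zero. If $\psi'$ had a nonzero coefficient further to the left, the last one would begin a window $(c,0,\dots,0)^\top$ with $c\neq0$. So $\psi$ would have such a window too, and $u_i\neq0=u_{i+1}$ for some $i$. This is impossible, since $\{j:u_j\ne0\}$ is an interval unbounded above. The remaining case is symmetric.\qed

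\proofof{Theorem~\ref{th:arma}}
(a) Suppose that $\phi$ has degree $r$, with $r_+$ zeros outside and $r_-$ zeros inside the unit circle. Then $\phi(z)=cz^{r_-}\alpha(z)\beta(1/z)$, where $\alpha$ and $\beta$ are real polynomials of degrees $r_+$ and $r_-$, with constant term one and no zeros in the closed unit disc. We may replace $\psi(\theta)$ by the equivalent filter $\psi$ with generating function
\begin{equation}\label{eq:factor}
\frac{\vt(z)}{\alpha(z)\beta(1/z)} .
\end{equation}
If smaller degrees are allowed, the triples $(\alpha,\beta,\vt)$ form an open set $\mathcal V\subset\R^{r+s}$. It is connected, as the paths $\alpha(tz),\beta(tz)$, $0\le t\le1$, show. Each $\psi_j$ is real analytic on $\mathcal V$.

If $r_+\le1$, write $\alpha(z)=1-\lambda_+z$, and if $r_-\le1$, write $\beta(z)=1-\lambda_-z$. In these two cases, respectively,
\begin{equation}\label{eq:geom}
\psi_{j+1}=\lambda_+\psi_j\ \ (j\ge s),\qquad \psi_j=\lambda_-\psi_{j+1}\ \ (j\le-1).
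\end{equation}
Let $J$ be the interval of integers whose upper end is $s$ if $r_+\le1$ and $\infty$ otherwise, and whose lower end is $-1$ if $r_-\le1$ and $-\infty$ otherwise. We claim that for almost every point of $\mathcal V$,
\begin{equation}\label{eq:indep}
\text{the vectors }u_j=(\psi_j,\psi_{j+1})^\top,\ j\in J,\text{ are pairwise linearly independent.}
\end{equation}
There are countably many determinants, each analytic, so it suffices to find one such point. Take $\vt(z)=(1+z)^s$, $\alpha(z)=(1-z/2)^{r_+}$ and $\beta(z)=(1-z/2)^{r_-}$. The three factors of \eqref{eq:factor} then have nonnegative log-concave coefficients without internal zeros, so their Toeplitz matrices have nonnegative $2\times2$ minors. Put $(\tau f)_j=f_j^2-f_{j-1}f_{j+1}$. By the Cauchy--Binet formula, nonnegativity of the minors is preserved under convolution, and keeping only the terms with adjacent indices gives
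\[
\tau(f*f')\ge(\tau f)*(\tau f').
\]
For $\vt$, the sequence $\tau f$ is positive on $\{0,\dots,s\}$. For $1/\alpha(z)$ it is positive at $0$, and at all $j\ge0$ if $r_+\ge2$. The mirror image holds for $1/\beta(1/z)$. Hence $(\tau\psi)_j>0$ whenever $j-1,j\in J$. So the vectors $u_j$, $j\in J$, lie in the closed positive quadrant, are nonzero, and have strictly monotone angles. This proves the claim.

Let $\cN$ consist of the non-minimal $\theta$ and those for which \eqref{eq:indep} fails. The former are zeros of a nonzero polynomial. For each pair $(r_+,r_-)$ the latter lie in the image of a null set under the map $(\alpha,\beta,\vt)\mapsto\theta$, which is smooth where $\deg\beta=r_-$. Thus $\cN$ is a null set.

Let $\theta\notin\cN$. By \eqref{eq:geom} and \eqref{eq:indep}, $\{j:u_j\neq0\}$ is an interval. Moreover, $u_i=cu_j\ne0$ with $i\neq j$ is possible only if $r_+=1$ and $i,j\ge s$, or if $r_-=1$ and $i,j\le-1$. In both cases \eqref{eq:geom} gives the condition of Definition~\ref{de:rigid} with $j_0=-1$.

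\smallskip
(b) Put $L=p-1\ge2r+2s+1$, $\vt_0=1$, and $\vt_k=0$ for $k\notin[0,s]$. The filter $\psi=\psi(\theta)$ satisfies
\begin{equation}\label{eq:rec}
\psi_k-\phi_1\psi_{k-1}-\dots-\phi_r\psi_{k-r}=\vt_k,\quad k\in\Z .
\end{equation}
Thus one linear map sends each $u_j$ to $y_j=(\vt_{j+r},\dots,\vt_{j+L-1})$, a vector of length $q=L-r\ge2s+1$. Since $\vt_0\vt_s\ne0$, we have $y_j\ne0$ exactly for $j\in J'=[1-L,s-r]$.

These nonzero vectors have distinct supports. To see this, let $x\in[1-s,q]$ be the position of $\vt_0$ relative to $y_j$, whose entries are numbered $1,\dots,q$. If $x\ge1$, the support begins at $x$. If $x\le q-s$, it ends at $x+s$. Equal supports for $x<x'$ would therefore force $x\le0$ and $x'>q-s$. But then one support lies in $[1,s]$ and the other does not. We conclude that
\begin{equation}\label{eq:alone}
\text{for }j\in J',\ u_j\ne0\text{ and no }u_i\text{ with }i\ne j\text{ is a nonzero multiple of }u_j .
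\end{equation}

If $r=0$, all other $u_j$ vanish and we are done. Let $r\ge1$. For $j$ to the right of $J'$, the vector $u_j$ determines all later coefficients through the homogeneous version of \eqref{eq:rec}. For $j$ to the left of $J'$ it determines all earlier ones, since $\phi_r\ne0$. In particular, $\{j:u_j\neq0\}$ is an interval. Suppose that $u_i=cu_j\ne0$ with $i$ and $j$ on opposite sides of $J'$. Joining the two tails would give a nonzero summable solution of the homogeneous recursion on $\Z$. This is impossible because $\phi$ has no zero on the unit circle. So $i\ne j$ must lie on the same side of $J'$, and the recursion gives rigidity with any $j_0\in J'$.\qed

\proofof{Proposition~\ref{pr:two}}
(a) We may assume that $m=0$ and that the noise has chf $e^{-|t|^\alpha}$. Put $\gamma=\phi_1+\vt_1$. For $G\subset\{0,1,\dots\}$ define a filter $b$ by $b_j=0$ for $j<0$, $b_0=1$, and
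\[
b_{j+1}=\gamma b_j\ \ (j\in G),\qquad b_{j+1}=\phi_1b_j\ \ (j\notin G,\ j\ge0).
\]
The ARMA filter corresponds to $G=\{0\}$. Let $B_1=\sum_{j\in G}|b_j|^\alpha$ and $B_2=\sum_{j\notin G}|b_j|^\alpha$. If these sums are finite, the bivariate chf of the process with filter $b$ is
\[
\exp\{-|t_2|^\alpha-B_1|t_1+\gamma t_2|^\alpha-B_2|t_1+\phi_1t_2|^\alpha\}.
\]
Summing the recursion gives $B_1+B_2=1+|\gamma|^\alpha B_1+|\phi_1|^\alpha B_2$, so $B_1$ determines $B_2$. It suffices to find $G$ with $0\notin G$, $B_1=1$ and $\sum_j|b_j|^\delta<\infty$ for all $\delta>0$. The filter is then inequivalent to the ARMA filter, because $b_1=\phi_1\ne\gamma$.

Put $R_j=1-\sum_{i\in G,\,i<j}|b_i|^\alpha$. Let $0\notin G$, and for $j\ge1$ let $j\in G$ if and only if $|b_j|^\alpha\le R_j$. Then $R_j\ge0$. Every run of consecutive elements of $G$ is finite, since $|\gamma|>1$. As long as $R_j>0$ another run will begin, since $|\phi_1|<1$. If a run begins at $j$, then $|b_{j-1}|^\alpha\ge R_j$, and so $|b_j|^\alpha\ge|\phi_1|^\alpha R_j$. Each run therefore multiplies the remainder by at most $1-|\phi_1|^\alpha$, which gives $B_1=1$. During the $k$th run and the gap after it, $|b_j|^\alpha$ first rises and then falls geometrically, with maximum at most $|\gamma|^\alpha(1-|\phi_1|^\alpha)^{k-1}$. This gives the required summability.

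\smallskip
(b) Since $X_1$ has all moments, so does $Z_1'$, and we are in Case~1 of the proof of Theorem~\ref{th:lines}. The filter $\psi$ has a nonzero window on the vertical axis and none on the horizontal axis. The same is then true of $\psi'$. After a shift and rescaling we thus have $\psi'_j=0$ for $j<0$, $\psi'_0=\psi_0$, and $\psi_j'\ne0$ for $j\ge0$.

Equation \eqref{eq:peel} for the vertical axis gives $\rho_k=1+O(\eps^k)$ for every $\eps>0$. Hence \eqref{eq:peel} holds for every line with $\rho_k$ replaced by $1$. It follows that the nonzero values $|l(a_j)|$ and $|l(a_j')|$ on that line occur with the same multiplicities, since the largest value with different multiplicities would dominate. So every nonzero $a_j'$ equals $\pm a_i$ for some $i$. If $j\ge0$ and $\psi_j'=\psi_j$, distinctness of the $|\psi_i|$ forces $i=j$ and the positive sign. Thus $\psi'_{j+1}=\psi_{j+1}$, and induction completes the proof.\qed

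\subsection{Proofs of the limit theorems}

On compact subsets of $\cU$, both $a_j(\theta)$ and $\nabla_\theta a_j(\theta)$ decay geometrically in $|j|$, uniformly in $\theta$. For complex numbers with $|x_j|,|y_j|\le1$ and convergent products, telescoping gives, with $e=\sum_j|x_j-y_j|$,
\begin{equation}\label{eq:prod}
\Big|\prod_jx_j-\prod_jy_j\Big|\le e,\qquad
\Big|\prod_jx_j-\prod_jy_j-\sum_j(x_j-y_j)\prod_{k\ne j}y_k\Big|\le e^2 .
\end{equation}
If $T$ is supported on its upper left $3\times3$ corner, $\Delta(T,\theta)$ reduces to its version for blocks of length three. In proving identifiability and the rank condition under the first alternative of \ref{a2}, we may therefore take $p=3$.

\proofof{Theorem~\ref{th:cons}}
We may assume that $\delta\le1$. By the ergodic theorem, almost surely $\vp_n\to\vp$ locally uniformly and $n^{-1}\sum_t|\bX_t|^\delta$ is bounded. On this event $|1-\vp_n(u)|\le C|u|^\delta$ for all $n$ and $u$, with a random constant, and the same bound holds for $\vp$. By \eqref{eq:prod}, $\Delta$ is continuous and $\sup_{\theta\in\Theta}|\Delta_n(T,\theta)-\Delta(T,\theta)|\to0$ for every $T$. By bounded convergence, $Q_n$ converges uniformly on $\Theta$ to the continuous function
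\[
Q(\theta)=\int|\Delta(T,\theta)|^2w(T)\,\diff T .
\]
We know that $Q(\theta_0)=0$, and it remains to show that there is no other zero.

If $Q(\theta)=0$, then $M_\theta\eqd M_\theta^\top$. By \eqref{eq:M} both matrices are linear structures in $\R^{p\times p}$. By Theorem~\ref{th:lines}, the matrices $a_i(\theta_0)a_j(\theta)^\top$ and the matrices $a_j(\theta)a_i(\theta_0)^\top$ span the same set of lines. Comparing column spaces gives $\cL(a(\theta))=\cL(a(\theta_0))$. The filter $\psi(\theta_0)$ is $p$-rigid by Theorem~\ref{th:arma}, so the proof of Theorem~\ref{th:block} applies.

If $r\ge1$, the support of $\psi(\theta_0)$ is infinite by minimality, and the two filters are equivalent. If $r=0$, they are equivalent because $\psi(\theta)$ is not longer than $\psi(\theta_0)$. Thus the transfer functions differ by a factor $cz^k$. Both rational functions equal one at $z=0$, so they coincide. Minimality of $\theta_0$ gives $\theta=\theta_0$.\qed

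\medskip
For the rank condition we need an infinitesimal version of Theorem~\ref{th:lines}. We call a member of a family of vectors \emph{isolated} if it is nonzero and no other member is a nonzero multiple of it.

\begin{lemma}\label{le:inf}
Let $Z_j$ be iid and non-Gaussian with $\E|Z_1|^\delta<\infty$ for some $\delta\in(1,2]$. Let $U=\sum_jc_jZ_j$ and $V=\sum_jd_jZ_j$, where $c_j,d_j\in\R^N$ and $\sum_j(|c_j|+|d_j|)<\infty$. Suppose that
\begin{equation}\label{eq:null}
\E\big[\la t,V\ra e^{i\la t,U\ra}\big]=0,\quad t\in\R^N .
\end{equation}
If $c_0$ is isolated in $(c_j)$, then $d_0\in\R c_0$.
\end{lemma}

\begin{proof}
Condition \eqref{eq:null} is preserved when an independent copy of $(U,V)$ is subtracted. So we may assume that $Z_1$ is symmetric. Suppose that $d_0\notin\R c_0$. A finite-dimensional real vector space is not a countable union of proper subspaces. Hence there is a linear form $l_0$ with $l_0(c_0)=0$, $l_0(d_0)=1$, and $l_0(c_j)\ne0$ for all $j\ne0$ with $c_j\ne0$.

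\smallskip\noindent\textbf{Case 1: $Z_1$ has all moments.}
By \eqref{eq:null}, the function $y\mapsto\E[\la t,V\ra e^{iy\la t,U\ra}]/\E e^{iy\la t,U\ra}$ vanishes near $0$. Its derivatives at $0$ are, up to powers of $i$, the joint cumulants $\kappa_k\sum_j\la t,d_j\ra\la t,c_j\ra^{k-1}$. The $k$th powers of linear forms span the homogeneous polynomials of degree $k$. So, for the infinitely many $k$ with $\kappa_k\ne0$, every such polynomial $F$ satisfies
\[
\sum_j\la\nabla F(c_j),d_j\ra=0 .
\]
Let $l$ be a linear form with $l(c_0)=1$. Choose a product $P$ of $q$ linear forms such that $P(c_0)=1$ and $P(c_j)=0$ for the finitely many $j\ne0$ with $|l(c_j)|>1/2$. Take $F=l_0P^2l^{k-2q-1}$. The term $j=0$ equals one, and the sum of all other terms is $O(k2^{-k})$. This is a contradiction for large $k$.

\smallskip\noindent\textbf{Case 2: Some moment is infinite.}
Apply Lemmas~\ref{le:peaks} and~\ref{le:jump} with $S(x)=\P(|Z_1|>x)$ and $v_j=(c_j,d_j)$. Then $\nu\ne0$, and $\int_{|z|>\eps}|z|\,\nu(\diff z)<\infty$ for all $\eps>0$ because $\delta>1$. Let $f$ be smooth with compact support in $\R^N\setminus\{0\}$. Fourier inversion and \eqref{eq:null} give $\E\la\nabla f(U/x_n),V/x_n\ra=0$. By \eqref{eq:tail}, projecting $V/x_n$ onto the ball of radius $R\ge1$ changes this expectation by at most $CR^{1-\delta}S(x_n)$. We apply \eqref{eq:jump} to the truncated function and then let $R\to\infty$. This gives
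\begin{equation}\label{eq:nulllimit}
\sum_j\int z\,\la\nabla f(zc_j),d_j\ra\,\nu(\diff z)=0 .
\end{equation}
The integrands are dominated by $C|d_j||z|1\{|z|>\eps\}$ for some $\eps>0$, since the $c_j$ are bounded.

Now take $f(x)=\eta\,h(x)\chi(l_0(x)/\eta)$. Here $h$ is smooth with compact support in $\R^N\setminus\{0\}$, and $\chi$ is smooth with compact support and $\chi'(0)=1$. As $\eta\downarrow0$, the gradients stay bounded, and $\la\nabla f(x),d\ra\to h(x)l_0(d)1\{l_0(x)=0\}$. By the choice of $l_0$, only the term $j=0$ survives in \eqref{eq:nulllimit}. Thus $\int z\,h(zc_0)\,\nu(\diff z)=0$ for every $h$. This forces $\nu=0$, a contradiction.
\end{proof}

\begin{lemma}\label{le:rank}
Let $\theta_0$ be minimal, and let either $p=3$ and $\theta_0\notin\cN$, or $p\ge2(r+s)+2$. Let a dot denote the derivative at $\theta_0$ in a direction $v\in\R^{r+s}$. If $\dot a_j\in\R a_j$ for every isolated window $a_j$, then $v=0$.
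\end{lemma}

\begin{proof}
We use the notation of the proof of Theorem~\ref{th:arma}. We first show that $\dot\psi=c\psi$ for some $c\in\R$.

Let $p=3$ and $\theta_0\notin\cN$. The numbers $r_\pm$ are constant near $\theta_0$, so after a fixed shift of the index, \eqref{eq:geom} holds in a neighborhood of $\theta_0$. By \eqref{eq:geom} and \eqref{eq:indep}, the windows $a_j$ with $j,j+1\in J$ are isolated. Consecutive ones overlap in a nonzero vector. Hence $\dot u_j=cu_j$ for all $j\in J$, with a common $c$. If $r_+\le1$, then $\lambda_+=\psi_{s+1}/\psi_s$, so $\dot\lambda_+=0$, and \eqref{eq:geom} extends $\dot\psi_j=c\psi_j$ to all $j\ge s$. The left tail is treated in the same way.

Let $p\ge2(r+s)+2$. By \eqref{eq:alone}, the windows $a_{j-1}$ and $a_j$ are isolated for $j\in J'$, and they overlap in a nonzero vector. So, for some $c$, the sequence $\dot\psi-c\psi$ vanishes on $[-L,s-r+L]\supset[-2r,r+s]$. For the generating functions we have
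\begin{equation}\label{eq:poly}
\phi^2(\dot\psi-c\psi)=\phi\dot\vt-\dot\phi\vt-c\phi\vt .
\end{equation}
The right-hand side is a polynomial of degree at most $r+s$. On the left-hand side the coefficients of $z^0,\dots,z^{r+s}$ vanish. Hence both sides are zero, and $\dot\psi=c\psi$.

In both cases \eqref{eq:poly} gives $\phi\dot\vt-\dot\phi\vt=c\phi\vt$. Since $\dot\phi(0)=\dot\vt(0)=0$, we get $c=0$. By minimality $\phi$ divides $\dot\phi$, which has degree at most $r$ and vanishes at $0$. Thus $\dot\phi=0$, and then $\dot\vt=0$.
\end{proof}

\proofof{Theorem~\ref{th:asn}}
Since $\E|\bX_1|<\infty$, the functions $\Delta$ and $\Delta_n$ are continuously differentiable in $\theta$, by the product rule. In particular, $D$ is continuous and $|D(T)|\le C|T|$.

\smallskip\noindent\textbf{Step 1: $\Gamma$ is non-singular.}
If $v^\top\Gamma v=0$, then $v^\top D(T)=0$ for all $T$. By \eqref{eq:M} we have $M_\theta^\top\eqd\sum_{i,j}a_i(\theta)a_j^\top Z_{ij}$. Differentiating the chfs of $M_\theta$ and $M_\theta^\top$ at $\theta_0$ in the direction $v$ gives \eqref{eq:null} with
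\[
c_{ij}=a_ia_j^\top,\qquad d_{ij}=a_i\dot a_j^\top-\dot a_ia_j^\top .
\]
If $a_j$ is isolated, so is $c_{jj}$. By Lemma~\ref{le:inf}, $d_{jj}$ is then a multiple of $a_ja_j^\top$. Multiplying on the left by $y^\top$, for any $y$ orthogonal to $a_j$, gives $\la y,\dot a_j\ra=0$. Hence $\dot a_j\in\R a_j$, and Lemma~\ref{le:rank} yields $v=0$.

\smallskip\noindent\textbf{Step 2: Linearization of $\Delta_n(\cdot,\theta_0)$.}
We use the projection method of \citet{Han} and \citet{Wu}. Let $\|\cdot\|_q$ be the $L^q$-norm and
\[
\mathcal P_k=\E[\,\cdot\,|Z_j,j\le k]-\E[\,\cdot\,|Z_j,j<k].
\]
Replace $Z_{t-k}$ in \eqref{eq:blockrep} by an independent copy. Jensen's inequality and $|e^{ix}-e^{iy}|^4\le8|x-y|$ then give
\begin{equation}\label{eq:proj}
\big\|\mathcal P_{t-k}e^{i\la u,\bX_t\ra}\big\|_4\le C|u|^{1/4}|a_k|^{1/4}.
\end{equation}
For fixed $k$ these variables are martingale differences in $t$. Their sum over $k\in\Z$ is $e^{i\la u,\bX_t\ra}-\vp(u)$. By Burkholder's inequality,
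\[
\|\vp_n(u)-\vp(u)\|_4\le Cn^{-1/2}|u|^{1/4}.
\]
Therefore $e_n(T)=\sum_j|\vp_n(Ta_j)-\vp(Ta_j)|$ satisfies $\E e_n(T)^4\le Cn^{-2}|T|$. Recall that $\Delta(\cdot,\theta_0)=0$. By \eqref{eq:prod}, $\Delta_n(\cdot,\theta_0)$ has norm $O_P(n^{-1/2})$ in $L^2(w)$, and
\begin{equation}\label{eq:linear}
\Delta_n(T,\theta_0)=\frac1n\sum_{t=1}^n\big(\xi_t(T)-\xi_t(T^\top)\big)+R_n(T),\qquad \E\int|R_n(T)|^2w(T)\,\diff T\le Cn^{-2}.
\end{equation}

\smallskip\noindent\textbf{Step 3: Expansion of the estimator.}
By the ergodic theorem, almost surely $\nabla\vp_n\to\nabla\vp$ locally uniformly, and $|\nabla\vp_n|\le n^{-1}\sum_t|\bX_t|$ is bounded. As in the proof of Theorem~\ref{th:cons}, it follows that $\nabla_\theta\Delta_n(T,\theta)\to\nabla_\theta\Delta(T,\theta)$ uniformly on $\Theta$ for each $T$. Also $|\nabla_\theta\Delta_n(T,\theta)|\le C|T|$, with a random constant. By Theorem~\ref{th:cons}, \ref{c2} and dominated convergence, the functions
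\[
D_n=\nabla_\theta\Delta_n(\cdot,\hat\theta_n),\qquad \tilde D_n=\int_0^1\nabla_\theta\Delta_n\big(\cdot,\theta_0+y(\hat\theta_n-\theta_0)\big)\,\diff y
\]
converge almost surely to $D$ in $L^2(w)$. By \ref{a3}, $\nabla Q_n(\hat\theta_n)=0$ for all large $n$, that is,
\[
\Re\int\overline{D_n(T)}\,\big\{\Delta_n(T,\theta_0)+\tilde D_n(T)^\top(\hat\theta_n-\theta_0)\big\}w(T)\,\diff T=0 .
\]
Together with Steps 1 and 2 this gives
\[
\sqrt n(\hat\theta_n-\theta_0)=-\Gamma^{-1}\frac1{\sqrt n}\sum_{t=1}^nK_t+o_P(1).
\]

\smallskip\noindent\textbf{Step 4: The central limit theorem.}
By \eqref{eq:proj}, Minkowski's inequality and \ref{c2}, the sequence $(K_t)$ is square integrable and centered, and $\|\mathcal P_{t-k}K_t\|_2\le C|a_k|^{1/4}$. These bounds are summable in $k$, which gives the absolute convergence of $\Sigma$. Write $\sum_tK_t=\sum_k\sum_t\mathcal P_{t-k}K_t$. The terms with $|k|>k_0$ have $L^2$-norm at most $C\sqrt n\sum_{|k|>k_0}|a_k|^{1/4}$. Up to boundary terms that are bounded in $L^2$, the terms with $|k|\le k_0$ form a martingale with stationary ergodic differences. We apply the central limit theorem for such martingales and then let $k_0\to\infty$. This gives $n^{-1/2}\sum_{t=1}^nK_t\std N(0,\Sigma)$, and the theorem follows.\qed

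\begin{thebibliography}{99}
\small
\bibitem[Alquier et~al.(2026)Alquier, Fermanian and Poignard]{AFP}
P.~Alquier, J.-D. Fermanian and B.~Poignard. Estimation of time series by maximum mean discrepancy. arXiv:2601.11233, 2026.

\bibitem[Breidt and Davis(1992)]{BD}
F.~J. Breidt and R.~A. Davis. Time-reversibility, identifiability and independence of innovations for stationary time series. \emph{J. Time Series Anal.}, 13:377--390, 1992.

\bibitem[Cheng(1992)]{Che}
Q.~Cheng. On the unique representation of non-Gaussian linear processes. \emph{Ann. Statist.}, 20:1143--1145, 1992.

\bibitem[Davis and Resnick(1985)]{DR}
R.~A. Davis and S.~Resnick. Limit theory for moving averages of random variables with regularly varying tail probabilities. \emph{Ann. Probab.}, 13:179--195, 1985.

\bibitem[Davis et~al.(2021)Davis, do~R\^ego~Sousa and Kl\"uppelberg]{DSK}
R.~A. Davis, T.~do~R\^ego~Sousa and C.~Kl\"uppelberg. Indirect inference for time series using the empirical characteristic function and control variates. \emph{J. Time Series Anal.}, 42, 2021. arXiv:1904.08276.

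\bibitem[Drasin and Shea(1972)]{DS}
D.~Drasin and D.~F. Shea. P\'olya peaks and the oscillation of positive functions. \emph{Proc. Amer. Math. Soc.}, 34:403--411, 1972.

\bibitem[Eriksson and Koivunen(2004)]{EK}
J.~Eriksson and V.~Koivunen. Identifiability, separability, and uniqueness of linear ICA models. \emph{IEEE Signal Process. Lett.}, 11:601--604, 2004.

\bibitem[Feuerverger(1990)]{Feu}
A.~Feuerverger. An efficiency result for the empirical characteristic function in stationary time-series models. \emph{Canad. J. Statist.}, 18:155--161, 1990.

\bibitem[Findley(1986)]{Fin}
D.~F. Findley. The uniqueness of moving average representations with independent and identically distributed random variables for non-Gaussian stationary time series. \emph{Biometrika}, 73:520--521, 1986.

\bibitem[Gospodinov and Ng(2015)]{GN}
N.~Gospodinov and S.~Ng. Minimum distance estimation of possibly noninvertible moving average models. \emph{J. Bus. Econom. Statist.}, 33:403--417, 2015.

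\bibitem[Gouri\'eroux and Zako\"ian(2015)]{GZ}
C.~Gouri\'eroux and J.-M. Zako\"ian. On uniqueness of moving average representations of heavy-tailed stationary processes. \emph{J. Time Series Anal.}, 36:876--887, 2015.

\bibitem[Hannan(1973)]{Han}
E.~J. Hannan. Central limit theorems for time series regression. \emph{Z. Wahrsch. Verw. Gebiete}, 26:157--170, 1973.

\bibitem[Kagan et~al.(1973)Kagan, Linnik and Rao]{KLR}
A.~M. Kagan, Yu.~V. Linnik and C.~R. Rao. \emph{Characterization Problems in Mathematical Statistics}. Wiley, New York, 1973.

\bibitem[Knight and Yu(2002)]{KY}
J.~L. Knight and J.~Yu. Empirical characteristic function in time series estimation. \emph{Econometric Theory}, 18:691--721, 2002.

\bibitem[Lii and Rosenblatt(1996)]{LR}
K.-S. Lii and M.~Rosenblatt. Maximum likelihood estimation for nonGaussian nonminimum phase ARMA sequences. \emph{Statist. Sinica}, 6:1--22, 1996.

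\bibitem[Ljungdahl and Podolskij(2020)]{LP}
M.~M. Ljungdahl and M.~Podolskij. Multi-dimensional parameter estimation of heavy-tailed moving averages. arXiv:2007.15301, 2020.

\bibitem[Marcinkiewicz(1939)]{Mar}
J.~Marcinkiewicz. Sur une propri\'et\'e de la loi de Gauss. \emph{Math. Z.}, 44:612--618, 1939.

\bibitem[Pevzner(1989)]{Pev}
P.~A. Pevzner. $l$-tuple DNA sequencing: computer analysis. \emph{J. Biomol. Struct. Dyn.}, 7:63--73, 1989.

\bibitem[Velasco(2022)]{Vel}
C.~Velasco. Estimation of time series models using residuals dependence measures. \emph{Ann. Statist.}, 50:3039--3063, 2022.

\bibitem[Velasco and Lobato(2018)]{VL}
C.~Velasco and I.~N. Lobato. Frequency domain minimum distance inference for possibly noninvertible and noncausal ARMA models. \emph{Ann. Statist.}, 46:555--579, 2018.

\bibitem[Wu(2005)]{Wu}
W.~B. Wu. Nonlinear system theory: another look at dependence. \emph{Proc. Natl. Acad. Sci. USA}, 102:14150--14154, 2005.

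\bibitem[Xu et~al.(1995)Xu, Liu, Tong and Kailath]{XLTK}
G.~Xu, H.~Liu, L.~Tong and T.~Kailath. A least-squares approach to blind channel identification. \emph{IEEE Trans. Signal Process.}, 43:2982--2993, 1995.
\end{thebibliography}

\end{document}
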